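# Regular variation and the direction of the largest observation on convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular variation on a cone consists of a power-like tail for the norm and a limit law for the direction of the largest observation in an i.i.d. sample. We show that the second property implies the first when it holds for every equivalent norm of the cone (not necessarily convex), provided that the direction of one observation has no atoms and some limit is not a point mass. The exponent zero is allowed throughout. Two norms suffice under an overlap condition and a non-lattice condition. For an arbitrary distribution, the direction converges for a dense set of norms if and only if the distribution is regularly varying or the sample has a deterministic limit shape. We deduce converse theorems for convex hulls, stationary sequences and group estimators.

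**Résumé.** Nous montrons que la direction de la plus grande observation d'un échantillon i.i.d. converge en loi pour un ensemble dense de normes équivalentes si et seulement si la loi est à variation régulière, d'exposant éventuellement nul, ou si l'échantillon possède une forme limite déterministe. Nous en déduisons, sous des conditions de non-dégénérescence, plusieurs caractérisations de la variation régulière.

## 1 Introduction

Let $\xi$ be a random element of a normed convex cone with unit sphere $S$, and let $\Theta=\xi/\|\xi\|$ be its direction. We call $\xi$ *regularly varying*, with exponent $\alpha$ and spectral measure $\sigma$, if $\|\xi\|$ is unbounded and, as $x\to\infty$,

$$\frac{\mathbf P\{\|\xi\|>\lambda x\}}{\mathbf P\{\|\xi\|>x\}}\to\lambda^{-\alpha},\qquad \lambda>0, \tag{1.1}$$

$$\mathcal L(\Theta\mid\|\xi\|>x)\Rightarrow\sigma . \tag{1.2}$$

Here $\sigma$ is a probability measure on $S$. We allow any $\alpha\in[0,\infty)$, so slowly varying tails are included.

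Davydov, Paulauskas and Račkauskas [10] estimate $\sigma$ by cutting an i.i.d. sample of size $N$ into $n=[N^r]$ groups of size $m=[N/n]$, where $0<r<1$. If $\theta_{m,i}$ is the direction of the element of largest norm in the $i$th group, their estimator is

$$\hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_{m,i}}. \tag{1.3}$$

Davydov and Liu established its consistency in every normed cone.

**Theorem A** ([8], Lemma 3.4 and Corollary 3.7). *If $\xi$ is regularly varying with $\alpha>0$, then $\theta_{m,1}\Rightarrow\sigma$, and $\hat\sigma_N\Rightarrow\sigma$ almost surely.*

Our aim is to find the distributions for which this method works. For one fixed norm, convergence says nothing about the tail: take $\Theta$ independent of $\|\xi\|$. But the norm is chosen by the statistician, and Theorem A holds for every equivalent choice. This freedom turns out to force the power law.

- For an arbitrary distribution, the direction of the largest observation converges for a dense set of equivalent norms if and only if $\xi$ is regularly varying or the sample has a deterministic limit shape. In $\mathbb R^d$ the same is true within the convex norms (Theorem 3.3).
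- If $\Theta$ has no atoms, the direction converges for all equivalent norms if and only if $\xi$ is regularly varying or one fixed direction is the limit for all of them (Theorem 3.4).
- Convergence for two norms implies regular variation if the limits overlap and the logarithm of the ratio of the norms has a non-lattice limit law (Theorem 3.5).
- In $\mathbb R^d$, the convex hull of the sample, divided by the largest norm, has a non-deterministic limit in law if and only if $\xi$ is regularly varying and $\sigma$ is not a point mass (Theorem 3.7).
- If a stationary sequence has a two-sided spectral tail process whose norms are non-lattice and can exceed one, then its marginal norm satisfies (1.1) (Theorem 3.8).

Regular variation [18] and limit sets of sample clouds [7, 14, 17] are two basic models for multivariate extremes. The first result derives both from one requirement, which involves no normalising sequence. Apart from concentration on a single ray, it leaves no other possibility.

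The earlier characterisations known to us use radial information. The converse theorems of Smid and Stam [20] and Mason [16] concern ratios of the largest values. The criteria of Basrak, Davis and Mikosch [1], Basrak and Segers [2], Hitz and Evans [13] and Segers [19] assume regular variation of a norm, of coordinates or of linear combinations. Limits of convex hulls under deterministic normalisation are studied in [4, 6].

The closest idea comes from choice theory. Yellott [21] showed that, in an additive utility model with i.i.d. errors and three alternatives, the logit choice probabilities force the Gumbel law. Limits of choice probabilities for many alternatives are computed in [15] under assumptions on the tails. Here neither the tail nor the form of the limit is prescribed, and the radius and the direction may be dependent.

Section 2 fixes the notation. Section 3 contains the main results, and Section 4 applies them to estimators. The longer proofs are collected in Section 5.

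## 2 Preliminaries

We refer to [8, 9] for normed convex cones. Only the polar decomposition is needed here. Once the origin and the neutral element are removed, $x\mapsto(\|x\|,x/\|x\|)$ identifies the cone with $(0,\infty)\times S$, where $(S,d)$ is a complete separable metric space. The i.i.d. elements $\xi,\xi_1,\xi_2,\dots$ take their values in this set. The space $C_b(S)$ of bounded continuous functions carries the uniform norm, and $\sigma(\varphi)$ means $\int\varphi\,d\sigma$.

**Definition 2.1.** An *equivalent norm* of the cone is a function
$$\rho_f(x)=\|x\|\exp f(x/\|x\|),\qquad f\in C_b(S).$$

As in [8, 9], a norm need not be subadditive. Directions are always recorded on the original sphere $S$. Put
$$T=\log\|\xi\|,\qquad T_f=T+f(\Theta),\qquad G_f(t)=\mathbf P\{T_f>t\},\qquad M_m^f=\max_{i\le m}\log\rho_f(\xi_i).$$
Let $\theta_m^f$ be the direction of the first observation attaining $M_m^f$, and let $\sigma_m^f$ be its law. Comparing the maximisers for two norms gives

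$$(g-f)(\theta_m^f)\le M_m^g-M_m^f\le(g-f)(\theta_m^g). \tag{2.1}$$

We write $D$ for the set of $f$ such that $\sigma_m^f$ converges weakly to a probability measure. The limit is denoted by $\sigma^f$ and its support by $\Sigma_f$. Two elements $f,g\in D$ *overlap* if
$$\inf_{\Sigma_g}(g-f)<\sup_{\Sigma_f}(g-f).$$
This relation is symmetric.

We consider two families $\mathcal F$ of norms.

**(A)** The cone is arbitrary and $\mathcal F=C_b(S)$.

**(B)** The cone is $\mathbb R^d$ with the Euclidean norm, and $\mathcal F$ consists of those $f$ for which $\rho_f$ is convex. Symmetry is not required.

Both families contain $0$. If they contain $f$ and $g$, they contain the path

$$f^s=\log\big((1-s)e^f+se^g\big),\qquad 0\le s\le1. \tag{2.2}$$

Moreover,

$$\sup_{f\in\mathcal F}\big(f(\theta)-f(\theta')\big)=\infty\qquad\text{for }\theta\ne\theta'. \tag{2.3}$$

In case (B) this is seen from the norms $\varepsilon\|x\|+\langle\theta-\theta',x\rangle_+$.

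**Definition 2.2.** The sample has a *deterministic limit shape* for $\mathcal F$ if there is a lower semicontinuous $I:S\to[0,\infty]$ such that

$$M_m^f-M_m^0\xrightarrow{P}\Lambda(f):=\sup_S(f-I),\qquad f\in\mathcal F. \tag{2.4}$$

The shape is the star-shaped set $K=\{a\theta:0<a\le e^{-I(\theta)}\}$, since (2.4) says that
$$\frac{\max_{i\le m}\rho_f(\xi_i)}{\max_{i\le m}\|\xi_i\|}\xrightarrow{P}\sup_K\rho_f .$$
This holds whenever the rescaled sample converges to a compact limit set other than $\{0\}$, as Gaussian samples in $\mathbb R^d$ do [7, 14].

The next lemma shows that, for unbounded $\xi$, the set $D$ is also the set of norms for which a limit of the form (1.2) exists.

**Lemma 2.3.** *Let $T$ be unbounded above, and let $f,\varphi\in C_b(S)$. Then $\sigma_m^f(\varphi)\to c$ as $m\to\infty$ if and only if $\mathbf E[\varphi(\Theta)\mid T_f>t]\to c$ as $t\to\infty$.*

**Definition 2.4.** A positive tail function $G$ is *dominated* if $\liminf_{t\to\infty}G(t+1)/G(t)>0$. A *profile* of such a $G$ is a right-continuous nonincreasing function $\gamma:\mathbb R\to(0,\infty)$ such that, for some $t_k\to\infty$,
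$$G(t_k+s)/G(t_k)\to\gamma(s)$$
at the continuity points of $\gamma$. A real number $p$ is a *period* of $G$ if there is a constant $c$ such that $\gamma(\cdot+p)=c\gamma$ for every profile $\gamma$.

By Helly's theorem, every sequence $t_k\to\infty$ has a subsequence which yields a profile. The periods form a group. Since
$$G_f(t+\|g-f\|_\infty)\le G_g(t)\le G_f(t-\|g-f\|_\infty),$$
if one $G_f$ is dominated then all are, and any two are of the same order at infinity.

**Lemma 2.5.** *Assume (1.2), and let $G_0$ be dominated, with profile $\gamma$ along $(t_k)$. If $f,\varphi\in C_b(S)$ and $\gamma$ is continuous at $s-f(\theta)$ for $\sigma$-almost every $\theta$, then*
$$\frac{\mathbf E[\varphi(\Theta);\,T_f>t_k+s]}{G_0(t_k)}\to\int\varphi(\theta)\,\gamma(s-f(\theta))\,\sigma(d\theta).$$

Under regular variation the only profile is $e^{-\alpha s}$. The two lemmas then give the familiar rule for changing the norm:

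$$G_f\sim\sigma(e^{\alpha f})\,G_0,\qquad D=C_b(S),\qquad d\sigma^f=\frac{e^{\alpha f}\,d\sigma}{\sigma(e^{\alpha f})}. \tag{2.5}$$

The same argument applies with $(T_f,-f)$ in place of $(T,f)$. Hence regular variation may be checked in any equivalent norm.

## 3 The convergence of directions

Two auxiliary results, proved in Section 5, turn information on directions into information on tails.

**Lemma 3.1.** *If two elements of $D$ overlap, then $T$ is unbounded above and $G_0$ is dominated.*

**Proposition 3.2.** *Let $X$ be a $[-\infty,\infty)$-valued random variable with a dominated tail $G$.*

*(a) Let $Y$ be another $[-\infty,\infty)$-valued variable, whose tail $H$ is of the same order as $G$ at infinity. Suppose that, on $[-\infty,\infty]$,*
$$\mathcal L(Y-X\mid X>t)\Rightarrow\mu,\qquad \mathcal L(Y-X\mid Y>t)\Rightarrow\nu .$$
*Then $u-v$ is a period of $G$ for all real $u,v\in\operatorname{supp}\mu$. If $H=G$, then $u$ itself is a period.*

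*(b) If the periods of $G$ are dense in $\mathbb R$, there is $\alpha\in[0,\infty)$ such that $G(t+s)/G(t)\to e^{-\alpha s}$ for every $s$.*

Taking $X=T_f$, $Y=T_g$ and using Lemma 2.3, we obtain the following criterion.

**(C)** *Let $G_0$ be dominated and $f\in D$. Then $\xi$ is regularly varying if the numbers*

$$(g-f)(\theta)-(g-f)(\theta'),\qquad g\in D,\quad\theta,\theta'\in\Sigma_f, \tag{3.1}$$

*generate a dense subgroup of $\mathbb R$.*

We now state the classification. It needs no assumption on the distribution of $\xi$.

**Theorem 3.3.** *Let $\mathcal F$ be the family (A) or (B). Then $D\cap\mathcal F$ is dense in $\mathcal F$ if and only if at least one of the following holds:*

*(i) $\xi$ is regularly varying;*

*(ii) the sample has a deterministic limit shape for $\mathcal F$.*

*If (ii) holds and the shape is not contained in one ray, then $\max_{i\le m}\|\xi_i\|/b_m\to1$ in probability for some constants $b_m$.*

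Requiring convergence for every norm removes almost all of the second case.

**Theorem 3.4.** *Suppose that $D=C_b(S)$ and that $\xi$ is not regularly varying. Then all points of $\bigcup_f\Sigma_f$, with at most one exception, are atoms of $\Theta$. Consequently:*

*(a) if $D=C_b(S)$ and some $\Sigma_f$ is uncountable, then $\xi$ is regularly varying;*

*(b) if $\Theta$ has no atoms, then $D=C_b(S)$ if and only if $\xi$ is regularly varying or there is $\theta_0\in S$ such that $\theta_m^f\to\theta_0$ in probability for every $f$.*

Both theorems are proved in Section 5.

**Remark 1.** Both kinds of exception occur. A distribution on one ray can have any tail. If $\Theta$ is uniform on two points and $\|\xi\|$ is exponential and independent of $\Theta$, then $D=C_b(S)$ and $\sigma^0$ is not a point mass, but (1.1) fails.

A single well-chosen second norm is often enough.

**Theorem 3.5.** *Suppose that $\sigma_m^0\Rightarrow\sigma$. Let $f\in C_b(S)$ be such that its law under $\sigma$ is not carried by any set $u+p\mathbb Z$. Then $\xi$ is regularly varying if and only if*
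$$f\in D\qquad\text{and}\qquad\inf_{\Sigma_f}f<\sup_{\Sigma_0}f.$$
*In that case $\alpha$ is determined by $\sigma$ and $\sigma^f$ through (2.5).*

*Proof.* Under regular variation, (2.5) gives $\Sigma_f=\Sigma_0$, and $f$ is not constant on this set. Conversely, the condition says that $0$ and $f$ overlap, so $G_0$ is dominated. The differences of values of $f$ on $\Sigma_0$ lie in no group $p\mathbb Z$. They therefore generate a dense subgroup, and (C) applies. $\square$

**Remark 2.** Neither condition can be dropped. If $f\in u+p\mathbb Z$ holds $\sigma$-almost surely, take $\Theta\sim\sigma$ and an independent geometric variable $T$ on $p\mathbb N$. Both limits exist and have the same support, but (1.1) fails. For a standard Gaussian vector in $\mathbb R^2$ and the norm $(2x_1^2+x_2^2)^{1/2}$, both limits exist and the non-lattice condition holds, but there is no overlap.

In $\mathbb R^d$ one can work with Euclidean norms alone.

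**Corollary 3.6.** *Let $E$ be the set of positive definite quadratic forms $Q$ on $\mathbb R^d$ for which the direction of the $Q$-largest observation converges to a law not carried by a line. Then $E$ has positive Lebesgue measure if and only if $\xi$ is regularly varying with $\sigma$ not carried by a line. In that case $E$ contains every positive definite form.*

*Proof.* One implication follows from (2.5). For the other, let $P_1,\dots,P_k$ be a basis of the quadratic forms. A set of directions on which every $P_j/Q$ is constant lies in a line. Hence $E=\bigcup_jE_j$, where $E_j$ is the set of $Q$ for which the limit exists and gives $P_j/Q$ positive variance. These sets are Borel, since the law of the maximiser is a Borel function of $Q$.

By Fubini's theorem there are $P=P_j$ and a positive definite $Q$ such that $J=\{s:Q+sP\in E_j\}$ is uncountable. On $S$, put $q=P/Q$ and $f_s=\frac12\log(Q+sP)$. For $s\in J$ the open interval $(\min_{\Sigma_{f_s}}q,\max_{\Sigma_{f_s}}q)$ is nonempty, so two of these intervals intersect. For $s<s'$,
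$$f_{s'}-f_s=\tfrac12\log\frac{1+s'q}{1+sq}$$
is a strictly increasing function of $q$. The two corresponding norms therefore overlap, and $G_0$ is dominated.

Now choose $s\in J$ which is an accumulation point of $J$. With $f=f_s$ and $g=f_{s'}$, $s'\to s$, the numbers (3.1) take arbitrarily small nonzero values. Thus (C) applies. $\square$

The next result, proved in Section 5, is the geometric form of Theorem 3.3. Convergence of sets refers to the Hausdorff metric.

**Theorem 3.7.** *In $\mathbb R^d$, let*
$$C_m=\frac{\operatorname{conv}\{\xi_1,\dots,\xi_m\}}{\max_{i\le m}\|\xi_i\|}.$$
*Then $C_m$ converges in law to a random compact set which is not almost surely constant if and only if $\xi$ is regularly varying and $\sigma$ is not a point mass.*

For a stationary sequence, a shift of time plays the part of the second norm.

**Theorem 3.8.** *Let $(X_j)_{j\in\mathbb Z}$ be a stationary sequence in a normed cone, with $\|X_0\|$ finite and unbounded. Suppose that, for every $j\in\mathbb Z$,*
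$$\mathcal L\big(\|X_j\|/\|X_0\|\;\big|\;\|X_0\|>x\big)\Rightarrow\mathcal L(R_j),\qquad x\to\infty .$$
*Assume that $\mathbf P\{R_j>1\}>0$ for some $j$, and that there is no $q>1$ such that all $R_j$ lie almost surely in $\{0\}\cup q^{\mathbb Z}$. Then $\|X_0\|$ satisfies (1.1) for some $\alpha\in[0,\infty)$.*

*Proof.* Let $G$ be the common tail of the variables $\log\|X_j\|$. Choose $j$ and $b>0$ with $\mathbf P\{R_j>e^b\}>0$. For some $\delta>0$ and all large $t$,
$$G(t+b)\ge\mathbf P\{\|X_0\|>e^t,\ \|X_j\|>e^b\|X_0\|\}\ge\delta G(t).$$
So $G$ is dominated.

For each $j$, apply Proposition 3.2(a) to $X=\log\|X_0\|$ and $Y=\log\|X_j\|$. Here $H=G$, the measure $\mu$ is the law of $\log R_j$, and by stationarity $\nu$ is the law of $-\log R_{-j}$. Thus all real support points of all the variables $\log R_j$ are periods. By assumption they generate a dense group, and part (b) applies. $\square$

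**Remark 3.** Basrak and Segers [2] characterise joint regular variation by the existence of the spectral tail process together with regular variation of $\|X_0\|$. Under the two conditions of Theorem 3.8, existence of the two-sided process already gives (1.1), possibly with $\alpha=0$.

Both conditions are needed. For a real stationary Gaussian sequence, $R_j$ is the absolute correlation at lag $j$. For $X_j=\max(Z_j,2Z_{j-1})$, with i.i.d. $Z_j$ such that $\mathbf P\{Z_j=2^k\}=2^{-k}$ for $k\ge1$, all the limits exist and $\mathbf P\{R_1=2\}=1/3$, but (1.1) fails.

## 4 The consistency of estimators

Let $\hat\sigma_N^f$ be the estimator (1.3) computed with the norm $\rho_f$.

**Proposition 4.1.** *The sequence $\hat\sigma_N^f$ converges weakly almost surely if and only if $f\in D$. Its limit is then $\sigma^f$.*

*Proof.* Hoeffding's inequality and the Borel–Cantelli lemma give

$$\hat\sigma_N^f(\varphi)-\sigma_m^f(\varphi)\to0\quad\text{a.s.} \tag{4.1}$$

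for each $\varphi\in C_b(S)$. Apply this to a countable convergence-determining family. It remains to note that $m=m(N)$ takes all large integer values, since $m(N)\to\infty$ and $m(N+1)\le m(N)+1$. $\square$

Theorems 3.3–3.5 and Corollary 3.6 are therefore converses to Theorem A.

They also suggest estimating $\alpha$ without recording any lengths. Define $\hat\alpha_N$ as the solution $a$ of
$$\frac{\hat\sigma_N^0(fe^{af})}{\hat\sigma_N^0(e^{af})}=\hat\sigma_N^f(f),$$
and put $\hat\alpha_N=\infty$ when there is no unique solution. Only one number is taken from the second norm. Under a non-vanishing condition, its convergence still forces the power law.

**Theorem 4.2.** *Suppose that $\sigma_m^0\Rightarrow\sigma$ and that $f\in C_b(S)$ is not constant on $\Sigma_0$. Put $\psi(a)=\sigma(fe^{af})/\sigma(e^{af})$.*

*(a) If $\xi$ is regularly varying with exponent $\alpha$, then $\hat\alpha_N\to\alpha$ almost surely.*

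*(b) Conversely, suppose that $\hat\alpha_N\to\alpha\in\mathbb R$ almost surely and that*

$$\int\big(f-\psi(\alpha)\big)e^{(\alpha+iy)f}\,d\sigma\ne0\qquad\text{for all real }y\ne0. \tag{4.2}$$

*Then $\alpha\ge0$ and $\xi$ is regularly varying with exponent $\alpha$.*

**Remark 4.** For $\alpha>0$, condition (4.2) cannot be weakened. If it fails at $y$, take $\Theta\sim\sigma$ independent of $T$, with $G_0(t)=e^{-\alpha t}(1+\varepsilon\sin yt)$ for $t\ge0$ and a small $\varepsilon>0$. Then $\mathbf E[f(\Theta)\mid T_f>t]=\psi(\alpha)$ for large $t$. The first step in the proof of Theorem 4.2 gives $\hat\alpha_N\to\alpha$, although (1.1) fails.

## 5 Proofs

*Preliminary remarks.* We use three classical theorems.

- **Karamata** ([3], §1.7). If $U$ is nondecreasing and bounded on $[0,\infty)$, $U(0)=0$ and $c>0$, then $U(v)/v\to c$ as $v\downarrow0$ if and only if $\lambda\int e^{-\lambda v}dU(v)\to c$ as $\lambda\to\infty$.
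- **Ekeland** [11]. Let $F$ be lower semicontinuous, bounded below and not identically $+\infty$ on a complete metric space. For every $\varepsilon>0$ there is $\theta_0$ such that $F+\varepsilon d(\cdot,\theta_0)$ attains its minimum at $\theta_0$.
- **Wiener** ([3], §4.8). If $\tau\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform, $w$ is bounded and $\tau*w=0$, then $w=0$ almost everywhere.

*Proof of Lemma 2.3.* We may take $f=0$ and $\varphi\ge1$. Write $G=G_0$ and put
$$V=G(T)+W\big(G(T-)-G(T)\big),$$
where $W$ is uniform on $(0,1)$ and independent of $\xi$. Then $V$ is uniform, and $\{T>t\}=\{V\le G(t)\}$ almost surely.

In a sample, the smallest $V$ selects a maximiser of $T$, uniformly among ties. By exchangeability its direction has law $\sigma_m^0$. With $U(v)=\mathbf E[\varphi(\Theta);V\le v]$, this gives
$$\sigma_m^0(\varphi)=\int_0^1m(1-v)^{m-1}\,dU(v).$$
The density of $U$ is bounded. By Scheffé's lemma, the $L^1(0,\infty)$ distance between $m(1-v)_+^{m-1}$ and $\lambda e^{-\lambda v}$ tends to zero when $m=[\lambda]\to\infty$. Karamata's theorem now shows that $\sigma_m^0(\varphi)\to c$ if and only if $U(v)/v\to c$.

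The last relation implies $U(G(t))/G(t)\to c$, which is the conditional limit in the lemma. Conversely, the conditional limit gives $U(G(t-))/G(t-)\to c$ by continuity. Every $v\in(0,1)$ lies in some interval $[G(t),G(t-)]$, with $t\to\infty$ as $v\to0$, and $U$ is affine on that interval. Hence $U(v)/v\to c$. $\square$

*Proof of Lemma 2.5.* We may take $\varphi\ge0$. The functions $\chi_j(u)=(1-|u/\varepsilon-j|)_+$, $j\in\mathbb Z$, sum to one, and only finitely many are nonzero on the range of $f$. On $\{\chi_j(f(\Theta))>0\}$ we have $|T_f-T-j\varepsilon|<\varepsilon$. By (1.2) and monotonicity,
$$\limsup_k\frac{\mathbf E[\varphi(\Theta)\chi_j(f(\Theta));\,T_f>t_k+s]}{G_0(t_k)}\le\sigma\big(\varphi\,\chi_j(f)\big)\,\gamma(s-j\varepsilon-2\varepsilon).$$
Summing over $j$ bounds the upper limit in the lemma by $\int\varphi\,\gamma(s-f-3\varepsilon)\,d\sigma$. In the same way the lower limit is at least $\int\varphi\,\gamma(s-f+3\varepsilon)\,d\sigma$. Let $\varepsilon\to0$. $\square$

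*Proof of Lemma 3.1.* Let $f$ and $g$ overlap, and put $h=g-f$. If $T$ were bounded above, $M_m^g-M_m^f$ would converge to a constant $\kappa$. Then (2.1) would give $\sup_{\Sigma_f}h\le\kappa\le\inf_{\Sigma_g}h$, a contradiction.

Choose $a,b$ with $\inf_{\Sigma_g}h<a<b<\sup_{\Sigma_f}h$. By Lemma 2.3 there is $\delta>0$ such that, for large $t$,

$$\mathbf P\{h(\Theta)>b\mid T_f>t\}\ge\delta,\qquad \mathbf P\{h(\Theta)<a\mid T_g>t\}\ge\delta. \tag{5.1}$$

It follows that
$$G_g(t+b)\ge\mathbf P\{T_f>t,\ h(\Theta)>b\}\ge\delta G_f(t),$$
$$G_f(t+b-a)\ge\mathbf P\{T_g>t+b,\ h(\Theta)<a\}\ge\delta G_g(t+b).$$
Thus $G_f(t+b-a)\ge\delta^2G_f(t)$. Since $b>a$, the tail $G_f$ is dominated, and so is $G_0$. $\square$

*Proof of Proposition 3.2.* (a) Let $\gamma$ be a profile along $(t_k)$. Along a subsequence, $H(t_k+\cdot)/G(t_k)$ converges at continuity points to a positive, finite, right-continuous nonincreasing function $\tilde\gamma$.

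Fix a real $u\in\operatorname{supp}\mu$ and put $\varphi_j(x)=(1-j|x-u|)_+$, so that $\mu(\varphi_j)>0$. On the event $\{\varphi_j(Y-X)>0\}$,
$$X>t-u+1/j\ \Longrightarrow\ Y>t\ \Longrightarrow\ X>t-u-1/j.$$
Integrate $\varphi_j(Y-X)$ over these three events with $t=t_k+s$, divide by $G(t_k)$, and let $k\to\infty$. For all $j$ and all $s$ outside a countable set, we get
$$\mu(\varphi_j)\,\gamma(s-u+1/j)\le\nu(\varphi_j)\,\tilde\gamma(s)\le\mu(\varphi_j)\,\gamma(s-u-1/j).$$
Now let $j\to\infty$, with $s-u$ a continuity point of $\gamma$. The limit
$$c(u)=\lim_j\nu(\varphi_j)/\mu(\varphi_j)$$
exists in $(0,\infty)$, and $\gamma(s-u)=c(u)\tilde\gamma(s)$. By right-continuity this identity holds for every $s$.

The constant $c(u)$ is determined by $\mu$ and $\nu$, so it does not depend on the profile. Using the identity for $u$ and for $v$ gives
$$\gamma(s+u-v)=\frac{c(v)}{c(u)}\,\gamma(s).$$
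Hence $u-v$ is a period. If $H=G$, then $\tilde\gamma=\gamma$, and $u$ is a period.

(b) This is a variant of the classical criterion for monotone functions with two incommensurable ratios ([3], §1.10). Take a period $p>0$ and write its constant as $e^{-\alpha p}$. Monotonicity gives $\alpha\ge0$.

For any profile, $w(s)=e^{\alpha s}\gamma(s)$ is $p$-periodic, so it lies between two positive constants. Translation by any other period multiplies $w$ by a constant, which must therefore be one. Being right-continuous and invariant under a dense group, $w$ is constant. Since $\gamma(0-)\ge1\ge\gamma(0)$, we have $w=1$. Thus $e^{-\alpha s}$ is the only profile, and the convergence follows. $\square$

*Proof of Theorem 3.3.* Suppose first that $D\cap\mathcal F$ is dense in $\mathcal F$.

*Step 1: if two elements of $D\cap\mathcal F$ overlap, then (i) holds.* By Lemma 3.1, $G_0$ is dominated. By (2.1), the two limits cannot both be point masses. So for some $f\in D\cap\mathcal F$ the set $\Sigma_f$ contains two points $\theta\ne\theta'$.

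By (2.3) there is $g\in\mathcal F$ for which the difference in (3.1) is nonzero. Along the path (2.2) this difference varies continuously and starts from zero, so it takes arbitrarily small nonzero values. By density it does so on $D\cap\mathcal F$ as well. Criterion (C) gives (i).

*Step 2: if no two elements of $D\cap\mathcal F$ overlap, then (ii) holds.* Fix $g\in\mathcal F$ and consider the path (2.2) from $0$ to $g$. Its first two derivatives in $s$ are uniformly bounded. Given an integer $l\ge3$, choose $f_j\in D\cap\mathcal F$ within $l^{-2}$ of $f^{j/l}$, for $0\le j\le l$. The increments $h_j=f_j-f_{j-1}$ satisfy
$$\|h_j\|_\infty\le C/l,\qquad\|h_{j+1}-h_j\|_\infty\le C/l^2,$$
where $C$ depends only on $g$. Put
$$u_j=\inf_{\Sigma_{f_{j-1}}}h_j,\qquad v_j=\sup_{\Sigma_{f_j}}h_j .$$
Sum (2.1) along the chain and use weak convergence. With probability tending to one as $m\to\infty$,

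$$\sum_{j=1}^lu_j-3l^{-2}\le M_m^g-M_m^0\le\sum_{j=1}^lv_j+3l^{-2}. \tag{5.2}$$

Since $f_j$ and $f_{j+1}$ do not overlap, for $j\le l-2$ we have
$$v_j\le\sup_{\Sigma_{f_j}}h_{j+1}+\frac C{l^2}\le\inf_{\Sigma_{f_{j+1}}}h_{j+1}+\frac C{l^2}\le u_{j+2}+\frac{2C}{l^2}.$$
Therefore $\sum v_j-\sum u_j\le6C/l$. The intervals in (5.2) do not depend on $m$, they intersect pairwise, and their lengths tend to zero as $l\to\infty$. So $M_m^g-M_m^0$ converges in probability to a constant $\Lambda(g)$. The functional $\Lambda$ is $1$-Lipschitz, and $\Lambda(0)=0$.

As in Bryc's inverse of Varadhan's lemma [5], define
$$I(\theta)=\sup_{g\in\mathcal F}\big(g(\theta)-\Lambda(g)\big).$$
This function is nonnegative and lower semicontinuous, and $\sup(g-I)\le\Lambda(g)$ for all $g\in\mathcal F$.

If $f\in D\cap\mathcal F$ and $\theta\in\Sigma_f$, the left inequality in (2.1) gives $g(\theta)-f(\theta)\le\Lambda(g)-\Lambda(f)$ for all $g\in\mathcal F$. Hence

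$$I(\theta)=f(\theta)-\Lambda(f)<\infty,\qquad\theta\in\Sigma_f. \tag{5.3}$$

Thus $\Lambda(f)=\sup(f-I)$ on $D\cap\mathcal F$, and by continuity on all of $\mathcal F$. This is (ii).

*Step 3: the converse.* Under (i), use (2.5). Assume (ii) and fix $f\in\mathcal F$. We construct $f_1\ge f_2$ in $\mathcal F$, arbitrarily close to $f$, and a point $\theta_0$ with two properties:

- $f_1-I$ is maximal at $\theta_0$, and $f_1(\theta_0)=f_2(\theta_0)$;
- $f_1-f_2$ is bounded away from zero outside each neighbourhood of $\theta_0$.

In case (A), apply Ekeland's theorem to $I-f$ and the metric $\bar d=\min(d,1)$. Take $f_j=f-j\varepsilon\bar d(\cdot,\theta_0)$ for $j=1,2$.

In case (B), take $\rho_{f_1}=\rho_f+\varepsilon\|\cdot\|$. Let $\theta_0$ maximise the upper semicontinuous function $f_1-I$ on the compact sphere, and take $\rho_{f_2}=\rho_f+\varepsilon\langle\theta_0,\cdot\rangle_+$.

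In both cases $\Lambda(f_1)=\Lambda(f_2)$. By (2.1),
$$0\le(f_1-f_2)(\theta_m^{f_2})\le M_m^{f_1}-M_m^{f_2}\xrightarrow{P}0 .$$
So $\theta_m^{f_2}\to\theta_0$ in probability. We have shown that, for a dense set of $g\in\mathcal F$, the direction $\theta_m^g$ converges to a deterministic maximiser of $g-I$.

*Step 4: the normalising constants.* Assume (ii), with $I$ finite at two or more points. The limit points found in Step 3 cannot all equal one $\theta_0$. Otherwise $\theta_0$ would maximise $g-I$ for every $g\in\mathcal F$, contrary to (2.3). So there are $g_1,g_2\in\mathcal F$ and disjoint open sets $A_1,A_2$ with $\mathbf P\{\theta_m^{g_j}\in A_j\}\to1$. Put
$$Z_j=\max\{\log\rho_{g_j}(\xi_i):\ i\le m,\ \xi_i/\|\xi_i\|\in A_j\}-\Lambda(g_j),$$
with $\max\emptyset=-\infty$. Then $Z_j-M_m^0\to0$ in probability.

The sets $A_j$ are disjoint, and $(1-p-q)^m\le(1-p)^m(1-q)^m$ for probabilities $p,q$ of disjoint events. It follows that
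$$\mathbf P\{Z_1\le x\}\,\mathbf P\{Z_2>y\}\le\mathbf P\{Z_1\le x,\ Z_2>y\}.$$
Hence, for each $\varepsilon>0$ and uniformly in $x$,
$$\mathbf P\{M_m^0\le x\}\,\mathbf P\{M_m^0>x+3\varepsilon\}\le\mathbf P\{Z_1\le x+\varepsilon,\ Z_2>x+2\varepsilon\}+o(1)=o(1).$$
Let $\log b_m$ be a median of $M_m^0$. The choices $x=\log b_m$ and $x=\log b_m-4\varepsilon$ show that $M_m^0-\log b_m\to0$ in probability. $\square$

*Proof of Theorem 3.4.* Since $\xi$ is not regularly varying, Step 2 above applies with the family (A). Suppose that two distinct points of $\bigcup_f\Sigma_f$ are not atoms of $\Theta$. By (5.3), $I$ is finite at both. Let the sequence $x_1,x_2,\dots$ alternate between them. We build a norm whose maximiser oscillates between these points, in the spirit of the non-convergent zero-temperature limits of [12].

Put $\ell_k=-2^{-k}$, $f_0\equiv-1$ and $m_0=1$. Suppose that $f_{k-1}$ and $m_{k-1}$ have been chosen with $\Lambda(f_{k-1})<\ell_k$, as is the case for $k=1$. Then
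$$c_k=\ell_k-f_{k-1}(x_k)+I(x_k)>0 .$$
The point $x_k$ is not an atom, and $f_{k-1}-I$ is upper semicontinuous. So there is an open ball $B_k$ centred at $x_k$, of radius at most $1/k$, such that
$$\mathbf P\{\Theta\in B_k\}\le\frac{2^{-k}}{m_{k-1}},\qquad\sup_{B_k}(f_{k-1}-I)+c_k<\ell_{k+1}.$$
Take a continuous $\varphi_k:S\to[0,1]$ which equals $1$ at $x_k$ and vanishes outside $B_k$. Set $f_k=f_{k-1}+c_k\varphi_k$. Then $f_k(x_k)-I(x_k)=\ell_k$, and
$$\Lambda(f_{k-1})<\ell_k\le\Lambda(f_k)<\ell_{k+1}.$$
Thus $M_m^{f_k}>M_m^{f_{k-1}}$ with probability tending to one. On that event, (2.1) forces $\theta_m^{f_k}\in B_k$. We complete the induction by choosing $m_k>m_{k-1}$ such that
$$\mathbf P\{\theta_{m_k}^{f_k}\in B_k\}\ge1-2^{-k}.$$

For $k\ge3$ we have $x_k=x_{k-2}$ and $f_{k-1}\ge f_{k-2}$, so $c_k\le\ell_k-\ell_{k-2}$. Hence $f_k$ converges uniformly to some $f\in C_b(S)$, and $f=f_k$ outside $\bigcup_{j>k}B_j$. The probability that one of the first $m_k$ directions falls in this union is at most
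$$m_k\sum_{j>k}\frac{2^{-j}}{m_{j-1}}\le2^{-k}.$$
Consequently $\mathbf P\{\theta_{m_k}^f\in B_k\}\ge1-2^{1-k}$. The sequence $\sigma_m^f$ has two different point masses as limit points, which contradicts $D=C_b(S)$.

This proves the first assertion. Part (a) follows because there are at most countably many atoms. In part (b), absence of regular variation forces $\bigcup_f\Sigma_f$ to be a single point, and the reverse implication follows from (2.5). $\square$

*Proof of Theorem 3.7.* If $\xi$ is bounded, $C_m$ converges almost surely to a deterministic set, and both assertions are false. Otherwise, adding the origin to the sample changes $C_m$ by at most $\|\xi_1\|/\max_{i\le m}\|\xi_i\|\to0$. We therefore include the origin.

Suppose that $\xi$ is regularly varying. If $\alpha>0$, the suitably rescaled sample converges, as a point process, to $\{\Gamma_k^{-1/\alpha}\eta_k\}$ ([18], Proposition 3.21). Here the $\Gamma_k$ are the arrival times of a standard Poisson process, and the $\eta_k$ are i.i.d. with law $\sigma$ and independent of them. Deleting the points of norm at most $\varepsilon$ changes a hull containing $0$ by at most $\varepsilon$. Hence, as in [6],
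$$C_m\Rightarrow\overline{\operatorname{conv}}\,\{0,\ (\Gamma_1/\Gamma_k)^{1/\alpha}\eta_k:\ k\ge1\}.$$

If $\alpha=0$, let $T'\ge T''$ be the two largest log-norms, and let $V'<V''$ be the corresponding uniform variables from the proof of Lemma 2.3. On the event $\{T'-T''\le u\}$,
$$V'/V''\ge G_0(T''+u)/G_0(T''-1).$$
The right side tends to $1$ in probability, whereas $V'/V''$ is uniform. Thus $T'-T''\to\infty$ in probability, and $C_m\Rightarrow[0,\eta_1]$.

In both cases $\eta_1$ is the unique point of the limit farthest from the origin. The limit is therefore deterministic exactly when $\sigma$ is a point mass.

Conversely, suppose that $C_m\Rightarrow C$, where $C$ is not almost surely constant. Fix a convex norm $\rho$. For small $v$, the function $\rho^{(v)}=\rho+\langle v,\cdot\rangle$ is again a convex norm. For each realisation of $C$, the map $v\mapsto\max_C\rho^{(v)}$ is convex, and every maximiser in $C$ is a subgradient. So the maximiser is unique for almost every $v$. By Fubini's theorem, for almost every small $v$ it is almost surely unique. It is nonzero, because $C$ contains a unit vector.

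Fix such a $v$, and let $z_m$ be the $\rho^{(v)}$-largest observation divided by $\max_{i\le m}\|\xi_i\|$. By convexity, $z_m$ maximises $\rho^{(v)}$ on $C_m$. The pairs $(C_m,z_m)$ are tight, and being a maximiser is a closed condition. So $z_m$ converges in law to the unique maximiser on $C$, and its direction converges too. Thus $D\cap\mathcal F$ is dense in the family (B), and Theorem 3.3 applies.

Under (ii), $\max_C\rho$ would be almost surely constant for every convex norm $\rho$. Taking $\rho=\varepsilon\|\cdot\|+\langle v,\cdot\rangle_+$ and letting $\varepsilon\to0$, we would find that the support function of $C$ is deterministic. This is excluded, so (i) holds. By the first part of the proof, $\sigma$ is not a point mass. $\square$

*Proof of Theorem 4.2.* The function $\psi$ is continuous and strictly increasing. By Proposition 4.1, its empirical version almost surely converges to it locally uniformly and is eventually strictly increasing. In view of (4.1), $\hat\alpha_N\to\alpha$ almost surely if and only if
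$$\sigma_m^f(f)\to c:=\psi(\alpha).$$
Part (a) now follows from (2.5).

For (b), note that $\inf_{\Sigma_0}f<c<\sup_{\Sigma_0}f$. If $T$ were bounded above, $M_m^f-M_m^0$ would converge to a constant, and (2.1) would give $\sup_{\Sigma_0}f\le c$. So $T$ is unbounded, and Lemma 2.3 gives (1.2) and

$$\mathbf E[f(\Theta)\mid T_f>t]\to c. \tag{5.4}$$

Choose $c<a<b<\sup_{\Sigma_0}f$. Since $f$ is bounded, (1.2) and (5.4) imply the bounds (5.1) for the pair $(0,f)$. As in the proof of Lemma 3.1, $G_0$ is dominated.

Let $\gamma$ be a profile and $w(s)=e^{\alpha s}\gamma(s)$. Let $\mu$ be the law of $f$ under $\sigma$, and put
$$\kappa(du)=(u-c)e^{\alpha u}\mu(du).$$
Lemma 2.5 with $\varphi=f-c$, together with (5.4), gives $\kappa*w=0$ outside a countable set.

The signed measure $\kappa$ has total mass zero, and it changes sign once, at $c$. Therefore $\tau(u)=\kappa((u,\infty))$ is nonnegative, compactly supported, and bounded away from zero on some interval $[u_1,u_2]$. Since $\tau'=-\kappa$ in the sense of distributions, $\tau*w$ is constant. Monotonicity of $\gamma$ gives $(\tau*w)(s)\ge\delta\,w(s-u_1)$ for some $\delta>0$, so $w$ is bounded.

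Finally, $\int\tau>0$, and by (4.2),
$$\int e^{iyu}\tau(u)\,du=\frac1{iy}\int e^{iyu}\kappa(du)\ne0,\qquad y\ne0 .$$
Wiener's theorem, applied to $w$ minus a suitable constant, and right-continuity show that $w$ is constant. Since $\gamma(0-)\ge1\ge\gamma(0)$, every profile equals $e^{-\alpha s}$. Hence $\alpha\ge0$ and (1.1) holds. $\square$
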